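# The Excess of the Profile Likelihood in Two-Way Tables and an Asymptotically Sharp Stability Form of van der Waerden's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The profile marginal likelihood prior of Yanagimoto and Miyata removes the excess of the profile likelihood over the conditional likelihood. We study this excess in two-way tables with arbitrary dimensions, margins and association. On the logarithmic scale, and relative to independence, it is at least $\kappa_n\phi^2$, where $n$ is the total count and $\phi^2$ is Pearson's mean square contingency of the fitted table. The best constants $\kappa_n$ are bounded away from zero and tend to $1/2$. Equivalently, every $n\times n$ doubly stochastic matrix $P$ satisfies
$$\operatorname{per}P\ \ge\ \frac{n!}{n^n}\exp\Big\{\kappa_n\sum_{i,j}(P_{ij}-1/n)^2\Big\}.$$
The excess is of exact order $\phi^2$ when $\phi$ is small. We also justify the normal approximation to the prior in sparse tables, when $\phi$ is bounded, the canonical correlations stay away from one, and each fitted count is negligible relative to the product of its margins. Consequences for multiple strata are given.

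**AMS 2020 subject classification**: Primary 62H17; secondary 15A15, 62F15

**Keywords**: Conditional MLE, contingency table, nuisance parameter, permanent, profile marginal likelihood, van der Waerden's inequality

## 1. Introduction

Conditional inference on a parameter $\psi$, in the presence of another parameter $\lambda$, starts from a factorization
$$p(x|\lambda,\psi)=pm(t|\lambda,\psi)\,pc(x|t,\psi).$$
Let $\hat\lambda(\psi)$ be the maximum likelihood estimator (MLE) of $\lambda$ for a fixed $\psi$. Yanagimoto and Miyata (2022) introduced the profile marginal likelihood (PML) prior
$$\pi_m(\psi)\propto 1/pm(t|\hat\lambda(\psi),\psi),$$
under which the posterior mode of $\psi$ is the conditional MLE. Their motivation was that maximizing over $\lambda$ may produce an excess of likelihood, which this prior cancels. They evaluated the prior in several continuous families and proposed a normal approximation to it. They left its shape undetermined in discrete models, where conditioning is used most.

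Our aim is to determine the direction and the least possible size of the excess in two-way tables, with $t$ the margins and $\psi=0$ independence. Put
$$\Delta(\psi)=\log\{\pi_m(0)/\pi_m(\psi)\}.$$
Let $n\ge2$ be the total count, and let $\phi^2=\phi^2(\psi)$ be the mean square contingency of the table fitted at $\psi$. We prove, for all tables and all $\psi$, that
$$\Delta\ge\tfrac12\{\phi^2-\log(1+\phi^2)\},\tag{1.1}$$
$$\Delta\ge\kappa_n\phi^2,\qquad \inf_n\kappa_n>0,\qquad \lim_{n\to\infty}\kappa_n=\tfrac12 .\tag{1.2}$$
The limit $1/2$ cannot be increased. Thus the PML prior always penalizes association, at least in proportion to Pearson's measure. No condition is placed on the number of cells or on the sizes of the margins.

These are statements about permanents. We will see that $e^\Delta=n^n\operatorname{per}P/n!$ for a doubly stochastic matrix $P$, and that $\phi$ is the Frobenius distance from $P$ to the uniform matrix. The bare inequality $\Delta\ge0$ is therefore van der Waerden's conjecture, proved by Egorychev (1981) and Falikman (1981). The bound of Schrijver (1998) gives $\Delta\ge\frac12\phi^2-\frac12\log n-O(1)$, which is void for a table of fixed dimensions and large total count. Inequality (1.2) removes this loss. To our knowledge it is the first stability form of van der Waerden's inequality, valid for all doubly stochastic matrices, whose constant does not degenerate with $n$.

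Section 2 proves (1.1) and (1.2), together with two approximations to the prior. Section 3 contains examples, and Section 4 treats a common $\psi$ in several strata. Section 5 compares the results with earlier work and states what is left open.

## 2. The PML prior and its basic properties

### 2.1. Definitions

Let $x=(x_{uv})$ be a multinomial table with total $n\ge2$ and cell probabilities proportional to $\exp(\alpha_u+\beta_v+\psi_{uv})$. Here $\lambda=(\alpha,\beta)$, and $t$ consists of the row totals $r_u$ and the column totals $c_v$. Empty rows and columns are deleted. The fitted table $\hat x=\hat x(\psi)$ is the unique table of the form $\exp(\alpha_u+\beta_v+\psi_{uv})$ with margins $t$.

**Definition 1.** The matrix $P(\psi)$ is the $n\times n$ block matrix whose $(u,v)$ block has size $r_u\times c_v$ and constant entry $\hat x_{uv}/(r_uc_v)$.

This matrix is doubly stochastic, and $P(0)=J$, the matrix with all entries $1/n$. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{op}$ for the operator norm. Then
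$$\phi^2=\sum_{u,v}\frac{\hat x_{uv}^2}{r_uc_v}-1=\|P\|^2-1=\|P-J\|^2=\sum_i\rho_i^2 .$$
The $\rho_i$ are the singular values of $P-J$. The nonzero ones are the canonical correlations of $\hat x$.

For a positive $n\times n$ matrix $B$, set
$$\operatorname{per}B=\sum_\sigma\prod_iB_{i\sigma(i)},\qquad \Delta(B)=\log(n^n\operatorname{per}B/n!),$$
where $\sigma$ runs over all permutations.

**Proposition 2.1.** It holds that $\Delta(\psi)=\Delta(P(\psi))$. The same is true under Poisson and product multinomial sampling.

*Proof.* Under each scheme, $pm(t|\hat\lambda(\psi),\psi)$ is a function of $t$ times $\sum_y\prod\hat x_{uv}^{y_{uv}}/y_{uv}!$, the sum being over tables with margins $t$. Exactly $\prod r_u!\prod c_v!/\prod y_{uv}!$ permutations have block counts $y$. Each contributes $\prod\hat x_{uv}^{y_{uv}}/(\prod r_u^{r_u}\prod c_v^{c_v})$ to the permanent. Hence $pm/\operatorname{per}P(\psi)$ does not depend on $\psi$. Finally, $\operatorname{per}J=n!/n^n$. ∎

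Every positive doubly stochastic matrix arises from a table with all margins equal to one. From now on $P$ is any such matrix, $P_j$ is its $j$-th column and $\phi=\|P-J\|$. The results on $\Delta(P)$ extend to matrices with zeros by continuity.

**Definition 2.** Let $H(P)$ be the largest entropy of a random permutation $\sigma$ with $\Pr\{\sigma(i)=j\}=P_{ij}$ for all $i,j$. The *entropic excess* is
$$\Gamma(P)=H(P)+\sum_{i,j}P_{ij}\log P_{ij}-\log(n!/n^n).$$

We use standard facts on finite exponential families (Barndorff-Nielsen, 1978, Chapter 9). The maximizing law is $\prod_iA_{i\sigma(i)}/\operatorname{per}A$ for a positive matrix $A$, which we call a *weight matrix* of $P$. It is unique up to scaling of rows and columns. The function $H$ is smooth, with gradient $(-\log A_{ij})$ in directions having zero row and column sums.

If several columns of $P$ coincide, the corresponding columns of $A$ can be taken equal, by averaging $\log A$ over their permutations. Also, $A$ can be scaled to be doubly stochastic (Sinkhorn, 1964).

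The Gibbs variational inequality gives, for every positive $B$,
$$\Delta(B)\ge\Gamma(P)+\sum_{i,j}P_{ij}\log(B_{ij}/P_{ij}),\tag{2.1}$$
with equality when $B$ is a weight matrix of $P$. In particular $\Delta(P)\ge\Gamma(P)$. Note that $\Gamma(J)=0$.

### 2.2. Averaging of columns

This subsection uses three published results.

**(A)** *Alexandrov's inequality* (see Egorychev, 1981). For nonnegative columns,
$$\operatorname{per}(a,b,a_3,\dots,a_n)^2\ge\operatorname{per}(a,a,a_3,\dots,a_n)\operatorname{per}(b,b,a_3,\dots,a_n).$$

**(S)** *The Schrijver–Gurvits inequality* (Schrijver, 1998; Gurvits, 2011; Gurvits and Samorodnitsky, 2014). If $B$ is nonnegative and $R$ is doubly stochastic with support contained in that of $B$, then
$$\log\operatorname{per}B\ge\sum_{i,j}\{R_{ij}\log(B_{ij}/R_{ij})+(1-R_{ij})\log(1-R_{ij})\}.$$

**(N)** *Negative correlation* (Borcea, Brändén and Liggett, 2009). A polynomial is stable if it has no zero with all variables in the open upper half-plane. A nonzero derivative of a stable polynomial in a positive direction is stable. If a random set $S$ has a stable generating polynomial, then $\Pr(i,k\in S)\le\Pr(i\in S)\Pr(k\in S)$ for $i\ne k$.

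For a set $I$ of columns, let $P^I$ be obtained by replacing each column in $I$ by their average.

**Lemma 2.1.** The function $\theta\mapsto\Gamma(P^I+\theta(P-P^I))$ is nondecreasing on $[0,1]$. In particular $\Gamma(P)\ge\Gamma(P^I)\ge0$.

*Proof.* Let $A$ be a weight matrix of $P$. Put $Q_{ij}=P_{ij}/A_{ij}$, which is the $(i,j)$ permanental minor of $A$ divided by $\operatorname{per}A$. The gradient of $\Gamma$ is $(\log Q_{ij})$. Define
$$d_{jl}(P)=\sum_i(P_{ij}-P_{il})\log(Q_{ij}/Q_{il}).$$
Jensen's inequality gives
$$-d_{jl}(P)\le\log\sum_iA_{ij}Q_{il}+\log\sum_iA_{il}Q_{ij}.$$
The sum $\sum_iA_{ij}Q_{il}$ is the permanent of $A$ with column $l$ replaced by column $j$, divided by $\operatorname{per}A$. Hence $d_{jl}(P)\ge0$ by (A).

Along $P_\theta=P^I+\theta(P-P^I)$ we have
$$\theta\frac{d}{d\theta}\Gamma(P_\theta)=\frac1{|I|}\sum_{j<l,\ j,l\in I}d_{jl}(P_\theta)\ge0 .\tag{2.2}$$
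Taking all columns for $I$ shows that $\Gamma\ge\Gamma(J)=0$. ∎

Define the increasing convex function
$$\gamma(y)=\sum_{r\ge2}\frac{y^{r-1}}{r(r-1)},\qquad 0\le y\le1 .$$
It satisfies $\gamma'\ge1/2$, and
$$(1-y)\log(1-y)=y\{\gamma(y)-1\},\qquad \log\frac{m!}{m^m}=\sum_{k=1}^m\{\gamma(1/k)-1\}.\tag{2.3}$$

**Theorem 2.1.** Set $d=n/(1+\phi^2)\in[1,n]$. Then
$$\Delta(P)\ge\Gamma(P)\ge\sum_{d<k\le n}\{\gamma(1/d)-\gamma(1/k)\}\ge\tfrac12\{\phi^2-\log(1+\phi^2)\}.\tag{2.4}$$

*Proof.* Let $I$ consist of the $m=\lfloor d\rfloor$ columns of smallest norm. Let $q$ be their average. Take a weight matrix $A$ of $P^I$ whose columns in $I$ all equal $b$.

Construct a matrix $B$ of order $Nn$ as follows. Place $N$ copies of the $n\times(n-m)$ part of $A$ outside $I$ along the diagonal. Append $Nm$ columns, each consisting of $N$ stacked copies of $b$. Then
$$\operatorname{per}B=(Nm)!\,(\operatorname{per}A/m!)^N.$$
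The same construction from $P^I$, with $q/N$ in place of $b$, gives a doubly stochastic matrix $R$.

Apply (S), using $(1-y)\log(1-y)\ge-y$ in the appended columns. After division by $N$ we obtain
$$\frac{\log(Nm)!}{N}+\log\frac{\operatorname{per}A}{m!}\ge\sum_{i,j}P^I_{ij}\log\frac{A_{ij}}{P^I_{ij}}+m\log N-m+\sum_{j\notin I}\sum_i(1-P_{ij})\log(1-P_{ij}).$$
Let $N\to\infty$. Stirling's formula and the case of equality in (2.1) yield
$$\Gamma(P^I)+\log\frac{n!}{n^n}\ge\log\frac{m!}{m^m}+\sum_{j\notin I}\sum_i(1-P_{ij})\log(1-P_{ij}).$$

By (2.3) and Jensen's inequality, the inner sum is at least $\gamma(|P_j|^2)-1$. The mean of $|P_j|^2$ over $j\notin I$ is at least $1/d$, so the double sum is at least $(n-m)\{\gamma(1/d)-1\}$. With (2.3) and Lemma 2.1 this proves the middle inequality of (2.4).

The sum in (2.4) is at least
$$\frac12\sum_{d<k\le n}\Big(\frac1d-\frac1k\Big)\ge\frac12\int_d^n\Big(\frac1d-\frac1y\Big)dy=\frac12\Big(\frac nd-1-\log\frac nd\Big),$$
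which is the last inequality. ∎

The next lemma measures the effect of a single column, whatever the other columns are.

**Lemma 2.2.** Suppose that $I$ consists of a column $p$ and $m\ge1$ further columns that are identical to one another. Then
$$\Gamma(P)-\Gamma(P^I)\ge\tfrac12|p|^2-(1+\log m)/m .$$

*Proof.* Let $p=P_j$, and let $q=P_l$ be one of the identical columns. Take a weight matrix with column $a$ at $j$ and column $b$ at the other places of $I$. On sets $S$ of $m+1$ rows define a probability
$$\nu(S)\propto\operatorname{per}A[S^c,I^c]\prod_{i\in S}b_i .$$
Its generating polynomial is, up to positive scalings,
$$\prod_{h\notin I}\Big(\sum_iA_{ih}\frac{\partial}{\partial y_i}\Big)\,y_1\cdots y_n,$$
which is stable. By (N), its inclusion probabilities satisfy $\nu_{ik}\le\nu_i\nu_k$.

Put $w_i=a_i/b_i$, and scale $a$ so that $\sum w_i\nu_i=1$. Under the law with weights $A$, the probability that $S$ is sent to $I$, with $i\in S$ sent to $j$, is $w_i\nu(S)$. Therefore
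$$p_i=w_i\nu_i,\qquad mq_i=\sum_{k\ne i}w_k\nu_{ik}\le\nu_i(1-p_i),\qquad Q_{ij}/Q_{il}=\nu_i/q_i .$$
Since $\sum\nu_i=m+1$, Jensen's inequality gives
$$d_{jl}(P)=\sum_i(p_i-q_i)\log\frac{\nu_i}{mq_i}\ge-\sum_ip_i\log(1-p_i)-\log\frac{m+1}m\ge|p|^2-\frac1m .$$

Apply this to $P_\theta$ in (2.2), whose $j$-th column is entrywise at least $\theta p$. Using monotonicity on $[0,1/m]$, we get
$$\Gamma(P)-\Gamma(P^I)\ge\frac m{m+1}\int_{1/m}^1\Big(\theta|p|^2-\frac1{m\theta}\Big)d\theta=\frac{m-1}{2m}|p|^2-\frac{\log m}{m+1}.$$
The claim follows because $|p|\le1$. ∎

### 2.3. Asymptotic relations

Put $V=P-J$, and let $s_k(V)$ be the sum of the permanents of all $k\times k$ submatrices of $V$. Write $(n)_k=n!/(n-k)!$. Expansion of $\operatorname{per}(J+V)$ gives
$$e^{\Delta(P)}=\sum_{k=0}^na_k(V),\qquad a_k(V)=\frac{n^k}{(n)_k}s_k(V).\tag{2.5}$$
The row and column sums of $V$ vanish, so $s_0=1$, $s_1=0$ and $s_2=\|V\|^2/2$.

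Take a singular value decomposition $V=U_1DU_2^\top$, retaining only the nonzero singular values. Let $\xi$ be a standard complex normal vector, and put $X=U_1D^{1/2}\xi$ and $Y=U_2D^{1/2}\xi$. Then $\sum X_i=\sum Y_j=0$. Wick's formula gives
$$s_k(V)=\mathrm E\big[e_k(X)\overline{e_k(Y)}\big],\tag{2.6}$$
where $e_k$ is the $k$-th elementary symmetric polynomial.

**Lemma 2.3.** Let $L<\infty$ and $0<\delta<1$, and put $s=1+\delta/2$. There is a constant $C=C(L,\delta)$ such that
$$|a_k(V)|\le Cs^{-k/2}\qquad(0\le k\le n)$$
for every $n$ and every real $n\times n$ matrix $V$ with zero row and column sums, $\|V\|\le L$ and $\|V\|_{op}\le1-\delta$.

*Proof.* Set $b_k=\mathrm E|e_k(X)|^2$. By (2.6), the Cauchy–Schwarz inequality and the symmetry between $X$ and $Y$, it suffices to bound $n^kb_k/(n)_k$. Put $Z=\sqrt sX$. Its covariance matrix $\Sigma$ is real, with $\|\Sigma\|_{op}\le1-\delta/2$ and $\|\Sigma\|\le2L$. Let $\varepsilon=1-s^{-1/2}$.

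*Step 1: $k>\varepsilon n$.* Since $\sum X_i=0$, the inequality of arithmetic and geometric means gives, for complex $z$,
$$\prod_i|1+zX_i|^2\le(1+|z|^2|X|^2/n)^n.$$
Cauchy's coefficient estimate, with $\inf_{y>0}(1+y)^ny^{-k}\le(n+1)\binom nk$, implies
$$\frac{n^k}{(n)_k}|e_k(X)|^2\le(n+1)\frac{|X|^{2k}}{k!}\le(n+1)s^{-k}e^{|Z|^2}.$$
As $\sum\rho_i\le L\sqrt n$, we have $\mathrm Ee^{|Z|^2}=\prod(1-s\rho_i)^{-1}\le e^{C\sqrt n}$. This proves the bound for $k>\varepsilon n$.

*Step 2: a smooth majorant.* For $k\le\varepsilon n$ we have $n^k/(n)_k\le s^{k/2}$. The $e_k(X)$ are mutually orthogonal, so it remains to show that
$$\sum_ks^kb_k=\mathrm E\prod_i|1+Z_i|^2\le C.\tag{2.7}$$

Identify $\mathbb C$ with $\mathbb R^2$, and denote the real inner product by a dot. Fix a smooth radial function $0\le\chi\le1$, equal to one for $|z|\le1/4$ and to zero for $|z|\ge1/2$. Define
$$g(z)=\chi(z)\{\log|1+z|^2-2\operatorname{Re}z\}+\{1-\chi(z)\}|z|^2,\qquad G(Z)=\sum_ig(Z_i).$$
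Then $\log|1+z|^2-2\operatorname{Re}z\le g(z)\le|z|^2$. Hence the product in (2.7) is at most $e^{G(Z)}$.

The second and third derivatives of $g$ are bounded, and $g(z)=-\operatorname{Re}z^2+O(|z|^3)$ at zero. With $\omega(y)=\min(|y|,|y|^2)$, it follows that
$$|\nabla g(y)+2\bar y|\le C\omega(y),\qquad g(z+y)\le g(z)+g(y)+\nabla g(z)\cdot y+C|z|\omega(y).\tag{2.8}$$
For the second inequality, write $g(z+y)-g(z)-g(y)-\nabla g(z)\cdot y$ as
$$\int_0^1\{\nabla g(\tau z+y)-\nabla g(\tau z)-\nabla^2g(\tau z)y\}\cdot z\,d\tau .$$

*Step 3: small eigenvalues.* For $0<\eta<1$, decompose $Z=Z'+Z''$ into independent parts corresponding to the eigenvalues of $\Sigma$ above $\eta$ and at most $\eta$. Let $\Sigma''$ be the covariance of $Z''$, and put
$$T^2=|\Sigma''^{1/2}Z''|^2+\sum_i\omega(Z_i'')^2 .$$
As a function of $\xi$, $T$ is Lipschitz with constant $C\sqrt\eta$, where $C$ is absolute. Moreover,
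$$\mathrm ET^2\le\|\Sigma''\|^2+2\sum_i(\Sigma''_{ii})^2\le12L^2.$$
By Gaussian concentration, for each fixed $K$ we have $\mathrm Ee^{KT^2}\le C(K,L)$ once $\eta$ is small enough in terms of $K$.

By harmonicity, the mean of $g$ on a circle about zero is $(1-\chi)|z|^2\le16|z|^4$. Thus $\mathrm EG(Z'')\le CL^2$. The Maurey–Pisier inequality (Pisier, 1986) states that, for an independent copy $\tilde Z''$ and a convex function $\Phi$,
$$\mathrm E\Phi\big(G(Z'')-\mathrm EG(Z'')\big)\le\mathrm E\Phi\big(\tfrac\pi2\nabla G(Z'')\cdot\tilde Z''\big).$$
Given $Z''$, the inner product is centered normal. Its variance is at most $CT^2$, by the first part of (2.8). Taking $\Phi(y)=e^{3y}$ shows that $\mathrm Ee^{3G(Z'')}\le C(L)$ for small $\eta$.

*Step 4: large eigenvalues.* The second part of (2.8), summed over the coordinates, gives
$$G(Z)\le(1+\delta/4)|Z'|^2+G(Z'')+\nabla G(Z')\cdot Z''+C(\delta)T^2 .$$
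Given $Z'$, the inner product is centered normal with variance at most $C\eta|Z'|^2$. Apply Hölder's inequality to the exponentials of the last three terms. For a sufficiently small $\eta=\eta(\delta)$,
$$\mathrm E[e^{G(Z)}\mid Z']\le Ce^{(1+\delta/2)|Z'|^2}.$$
The covariance of $Z'$ has rank at most $4L^2/\eta^2$ and eigenvalues at most $1-\delta/2$. The right side therefore has expectation at most $C(4/\delta^2)^{4L^2/\eta^2}$. This proves (2.7). ∎

**Theorem 2.2.**

(i) Uniformly in $n\ge2$ and in $P$ with $\phi\le1/4$,
$$\Delta(P)=\frac n{2(n-1)}\phi^2+O(\phi^3).$$

(ii) Along any sequence for which $\phi$ is bounded, $\limsup\max_i\rho_i<1$ and $\max_{i,j}P_{ij}\to0$,
$$\Delta(P)=-\tfrac12\sum_i\log(1-\rho_i^2)+o(1).$$

*Proof.* Apply Lemma 2.3 to $V/(2\phi)$. Homogeneity gives $|a_k(V)|\le C(2\phi)^k$, and (i) follows from (2.5).

For (ii), let $\Sigma_0=(VV^\top)^{1/2}$ be the covariance of $X$. Its entries tend uniformly to zero, because
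$$(\Sigma_0)_{ih}^2\le\sum_jV_{ij}^2\le\max P_{ij}.$$
The power sums $p_r(X)=\sum X_i^r$ satisfy $\mathrm E|p_r(X)|^2=r!\sum_{i,h}(\Sigma_0)_{ih}^r$. This is bounded for $r=2$ and tends to zero for $r\ge3$. The same holds for all higher moments, since these are Gaussian polynomials of fixed degree. It also holds for $Y$.

Now $p_1=0$ and $p_2(X)=p_2(Y)=\sum\rho_i\xi_i^2$. Newton's identities and (2.6) give, for each fixed $k$,
$$s_{2k+1}(V)=o(1),\qquad s_{2k}(V)=\frac{\mathrm E|\sum_i\rho_i\xi_i^2|^{2k}}{4^k(k!)^2}+o(1).$$
Distinct monomials in $\xi$ are orthogonal, and $\mathrm E|\xi_i|^{4h}=(2h)!$. Hence the main term is the coefficient of $z^{2k}$ in
$$f(z)=\prod_i\sum_{h\ge0}\binom{2h}h\Big(\frac{z\rho_i}2\Big)^{2h}=\prod_i(1-z^2\rho_i^2)^{-1/2}.$$

The assumptions force $n\to\infty$, so $n^k/(n)_k\to1$. The $a_k$ have a uniform geometric bound by Lemma 2.3. So do the coefficients of $f$, which is uniformly bounded on a disc of radius greater than one. Therefore $e^{\Delta(P)}-f(1)\to0$. Since $f(1)\ge1$, this proves (ii). ∎

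Part (ii) states that
$$\pi_m(\psi)/\pi_m(0)\sim\prod_i(1-\rho_i^2)^{1/2}.$$
The right side is proportional to the square root of the generalized variance of the free margins. It is thus the multivariate form of the normal approximation in Section 4.1 of Yanagimoto and Miyata (2022). Under the stated conditions it holds even when every margin equals one, so that the margins are far from normal.

### 2.4. The best constant

Theorems 2.1 and 2.2(i) give the constant $1/2$ for large and for small $\phi$. The following lemma covers the range between them.

**Lemma 2.4.** If $n\to\infty$ and $\phi\le L$, then $\Gamma(P)\ge\frac12\phi^2-o(1)$.

*Proof.* *Case 1: $\max P_{ij}\to0$.* Fix $0<\theta<1$ and put $R=J+\theta(P-J)$. Then $\|R-J\|_{op}\le\theta$, and $\Gamma(P)\ge\Gamma(R)$ by Lemma 2.1. We may assume $\Gamma(R)\le L^2$, since otherwise there is nothing to prove.

Let $A$ be the doubly stochastic weight matrix of $R$. Equality in (2.1) reads
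$$\Gamma(R)=\Delta(A)+\sum_{i,j}R_{ij}\log(R_{ij}/A_{ij}).\tag{2.9}$$
Both terms are nonnegative, so both are at most $L^2$.

We claim that $\max A_{ij}\to0$. Let $B$ be obtained from $A$ by multiplying its $(i,j)$ entry by $1/R_{ij}$. Since $R_{ij}$ is the probability that this entry is used, $\operatorname{per}B\le2\operatorname{per}A$. On the other hand, (2.1) with $A$ in place of $P$ gives $\Delta(B)\ge A_{ij}\log(1/R_{ij})$. Thus
$$A_{ij}\log(1/R_{ij})\le L^2+\log2,$$
which proves the claim.

The last term of (2.9) is at least $\sum(\sqrt{A_{ij}}-\sqrt{R_{ij}})^2$. It follows that
$$\|A-R\|^2\le L^2\max_{i,j}\big(\sqrt{A_{ij}}+\sqrt{R_{ij}}\big)^2\to0 .$$
Hence Theorem 2.2(ii) applies to $A$, and
$$\Gamma(P)\ge\Delta(A)\ge\tfrac12\|A-J\|^2-o(1)=\tfrac12\theta^2\phi^2-o(1).$$
Letting $\theta\uparrow1$ settles this case.

*Case 2: general $P$.* Call a column heavy if $|P_j|^2>n^{-1/4}$. There are at most $(1+L^2)n^{1/4}$ heavy columns. Write $h$ for the sum of their squared norms.

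Average the $\lceil\sqrt n\,\rceil$ columns of smallest norm. Their squared norms sum to $o(1)$, and for large $n$ none is heavy. Then merge the heavy columns into this group one at a time, averaging the group after each addition. Call the resulting matrix $P'$. By Lemmas 2.1 and 2.2,
$$\Gamma(P)\ge\Gamma(P')+\tfrac12h-O(n^{-1/4}\log n).$$

Entries in the averaged columns are at most $n^{-1/2}$, because rows sum to one. All other entries are at most $n^{-1/8}$. Also,
$$L^2\ge\|P'-J\|^2=\|P'\|^2-1\ge\phi^2-h-o(1).$$
Case 1 applied to $P'$ completes the proof. ∎

**Theorem 2.3.** For $n\ge2$, let $\kappa_n$ be the largest number such that
$$\operatorname{per}P\ge\frac{n!}{n^n}\exp\big(\kappa_n\|P-J\|^2\big)$$
for all $n\times n$ doubly stochastic matrices $P$. Then $\inf_n\kappa_n>0$ and $\kappa_n\to1/2$.

*Proof.* By Theorem 2.2(i), there is an absolute $\phi_0>0$ such that $\Delta\ge\phi^2/4$ whenever $\phi\le\phi_0$. For $\phi>\phi_0$, Theorem 2.1 bounds $\Delta/\phi^2$ below by a positive absolute constant. This proves the first assertion.

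Letting $P\to J$ in Theorem 2.2(i) gives $\kappa_n\le n/\{2(n-1)\}$. Conversely, take any sequence of positive $P\ne J$ with $n\to\infty$. Pass to a subsequence on which $\phi$ tends to zero, to infinity, or to a finite positive limit. Theorem 2.2(i), Theorem 2.1 and Lemma 2.4, respectively, give $\liminf\Delta/\phi^2\ge1/2$. ∎

Proposition 2.1 now yields (1.2) in the following form.

**Corollary 2.1.** In every two-way table with total $n\ge2$, and for every $\psi$,
$$\pi_m(\psi)\le\pi_m(0)\exp\{-\kappa_n\phi^2(\psi)\}.$$
No larger constant is valid for all tables with total $n$.

## 3. Examples

**Example 3.1** (The $2\times2$ table). There is one canonical correlation $\rho$, and $\phi^2=\rho^2$. If all margins tend to infinity and $\rho$ stays away from one, then $\pi_m(\psi)/\pi_m(0)\sim(1-\rho^2)^{1/2}$.

In a discordant matched pair all margins equal one. With $\psi$ the log odds ratio, $\rho^2=\tanh^2(\psi/4)$ and $\Delta=\log(1+\rho^2)$. Hence $\kappa_2=\log2$.

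**Example 3.2** (Agreement between two rankings). Let all margins equal one, and let $\psi_{uv}$ be a positive constant on the diagonal and zero elsewhere. Then $P=(1-\rho)J+\rho I_n$ for some $0<\rho<1$, and all $n-1$ canonical correlations equal $\rho$.

Fix $\phi^2=(n-1)\rho^2$ and let $n\to\infty$. Theorem 2.2(ii) gives $\Delta\to\phi^2/2$. Thus (1.2) is asymptotically attained at every fixed value of $\phi$.

**Example 3.3** (The $3\times3$ table). The matrix with zero diagonal and other entries $1/2$ has $\phi^2=1/2$ and $\Delta=\log(9/8)$. The first two inequalities in (2.4) are equalities here. It follows that $\kappa_3<1/4$, so $\kappa_n$ cannot be replaced by $1/2$ for every $n$.

The PML prior need not decrease along every ray. Take unit margins and $\psi_{uv}=\psi z_{uv}$, with $z_{13}=z_{31}=-M$, $z_{12}=\varepsilon>0$ and all other scores zero. The derivative $\Delta'(\psi)$ is the conditional mean of $\sum z_{uv}x_{uv}$ minus its fitted value.

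At $\psi=1$, let $M\to\infty$ and then $\varepsilon\to0$. The corner cells contribute $O(Me^{-M})$. The conditional mean of $x_{12}$ tends to $1/3$. Its fitted value tends to the root $(3-\sqrt5)/2>1/3$ of $(1-y)(1-2y)=y^2$. Hence $\Delta'(1)<0$ for suitable $\varepsilon$ and $M$.

## 4. Extensions

### 4.1. A common $\psi$ in several strata

Consider $K$ independent tables with totals $n_k\ge2$. Each has its own $\lambda_k$, and its association is $\psi^\top z_{kuv}$ for known vectors $z_{kuv}$. This covers matched case-control studies and multinomial logit regression with stratum effects.

Let $\ell_p$ and $\ell_c$ be the profile and conditional log-likelihoods, normalized to vanish at $\psi=0$. Then $\ell_p-\ell_c=\sum_k\Delta_k$. The likelihood ratio statistics for $\psi=0$ are $W=2\sup\ell_p$ and $W_C=2\sup\ell_c$.

**Proposition 4.1.**

(i) Along any sequence of data sets and parameter values, $\ell_p(\psi)-\ell_c(\psi)\to0$ if and only if $\sum_k\phi_k^2(\psi)\to0$.

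(ii) Whenever the conditional MLE exists,
$$W_C+2\sum_k\kappa_{n_k}\phi_k^2(\hat\psi_{CML})\le W\le2W_C .$$

*Proof.* Part (i) follows from Theorems 2.3 and 2.2(i). The lower bound in (ii) follows from $W\ge2\ell_p(\hat\psi_{CML})$ and Corollary 2.1.

For the upper bound, consider one stratum. Let $B$ be the block matrix of the values $\psi^\top z_{uv}$, and write $P_{ij}=\exp(a_i+b_j+B_{ij})$. Put
$$M=\sum x_{uv}\psi^\top z_{uv}+\sum a_i+\sum b_j .$$
This stratum contributes $M+n\log n$ to $\ell_p(\psi)$. It contributes $M-2\log\{\operatorname{per}(\sqrt{P_{ij}})/n!\}$ to $2\ell_c(\psi/2)$.

Carlen, Lieb and Loss (2006) proved that a matrix whose columns have unit Euclidean norm has permanent at most $n!/n^{n/2}$ in modulus. Hence $\ell_p(\psi)\le2\ell_c(\psi/2)$, and taking suprema finishes the proof. ∎

### 4.2. Binary responses

With two response categories, the behavior in Example 3.3 cannot occur. Consider the model $\operatorname{logit}\Pr(y_{ki}=1)=\lambda_k+\psi z_{ki}$ with scalar $\psi$. Assume that some stratum contains both responses and has nonconstant $z_{ki}$.

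**Proposition 4.2.** The PML prior is strictly increasing for $\psi<0$ and strictly decreasing for $\psi>0$. If either $\hat\psi_{ML}$ or $\hat\psi_{CML}$ is finite and nonzero, so is the other, and
$$1<\hat\psi_{ML}/\hat\psi_{CML}\le2 .$$

*Proof.* By symmetry take $\psi>0$. Consider a stratum with $0<t<n$ successes, and put $\mu_i=\mathrm E_\psi[y_i|t]$. For $z_i>z_j$, let $p_{ab}$ be the conditional law of $(y_i,y_j)$. Then $p_{10}/p_{01}=e^{\psi(z_i-z_j)}>1$. Newton's inequality, applied to the weights $e^{\psi z_h}$ of the other units, gives $p_{11}p_{00}<p_{10}p_{01}$. Consequently,
$$\frac{p_{10}}{p_{01}}<\frac{(p_{10}+p_{11})(p_{10}+p_{00})}{(p_{01}+p_{11})(p_{01}+p_{00})}\le\Big(\frac{p_{10}}{p_{01}}\Big)^2 .$$
The middle term is the odds ratio of $\mu_i$ to $\mu_j$.

Let $\hat\mu_i(\psi)$ be the fitted probabilities. They also sum to $t$, and their logits are linear in $z_i$ with slope $\psi$. By the left inequality, $\mu_i-\hat\mu_i(\psi)$ changes sign once, from negative to positive, as $z_i$ increases. Hence $\sum z_i\{\mu_i-\hat\mu_i(\psi)\}>0$ when $z$ is nonconstant. The right inequality likewise gives $\sum z_i\{\mu_i-\hat\mu_i(2\psi)\}\le0$.

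Summing over strata, we obtain
$$\ell_p'(2\psi)\le\ell_c'(\psi)<\ell_p'(\psi)\qquad(\psi>0).$$
Both scores are strictly decreasing, and they agree at zero. All assertions follow. ∎

## 5. Discussions

### 5.1. Conditional MLE

Plackett (1977) examined the likelihood supplied by the margins of a $2\times2$ table, and Schervish et al. (2025) studied the Fisher information lost by conditioning in that table. Corollary 2.1 applies to all two-way tables. Whatever margins are observed, their profile likelihood favors every association over independence, by a factor of at least $\exp(\kappa_n\phi^2)$. This supports the view of Yanagimoto and Miyata that the factor is an excess to be removed. Proposition 4.1(i) says exactly when it is negligible.

The factor two in Proposition 4.2 is attained by matched pairs (Breslow, 1981; Abrevaya, 1997). Its proof is related to the comparisons of inclusion probabilities in Yu (2012). The upper bound in Proposition 4.1(ii) is a translation of the inequality of Carlen, Lieb and Loss.

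Our results concern likelihoods and their maximizers. They do not compare the risks of the conditional MLE and of the posterior mean proposed by Yanagimoto and Miyata.

### 5.2. Permanents

The passage from tables to block matrices is known; see Barvinok (2008). Egorychev combined (A) with averaging of columns at a minimizing matrix. Lemma 2.1 borrows that pairing and shows that, for $\Gamma$, averaging is monotone at every positive matrix. The entropy of a random permutation was used to bound permanents by Anari and Rezaei (2019), among others.

Earlier refinements of van der Waerden's inequality concern special classes. Marcus and Newman (1959) treated a neighborhood of $J$, Marcus and Minc (1968) certain normal matrices, and Knopp and Sinkhorn (1982) matrices with a zero entry. For matrices with at most $d$ nonzero entries in each column, Gurvits (2008) proved
$$\operatorname{per}P\ge\frac{d!}{d^d}\Big(\frac{d-1}d\Big)^{(d-1)(n-d)} .$$
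By (2.3) and (2.4), the same bound holds under the weaker condition $\|P\|^2\ge n/d$, which does not require any zero entry.

The determinantal formula in Theorem 2.2(ii) is due to McCullagh (2014), who assumed a spectral gap and bounds on all moments of the entries of $nP$. We need the gap, the second moment and $\max P_{ij}\to0$, but obtain no rate. The Gaussian representation (2.6) and Step 1 of Lemma 2.3 follow ideas of Han and Niles-Weed (2024) for positive semidefinite matrices. Such estimates involve the sum of the singular values. Steps 2 to 4 replace it by the sum of their squares.

We have not determined $\inf_n\kappa_n$, which is at most $2\log(9/8)$ by Example 3.3, nor the rate at which $\kappa_n$ tends to $1/2$.
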